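\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{Stability Thresholds for the H-Fac and Adafactor Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adafactor and H-Fac save memory by storing row and column statistics of an $m\times n$ gradient. Their Hamiltonian theory concerns deterministic flows with momentum decay rate $\alpha$ and second-moment decay rate $\beta$. It asserts descent for H-Fac when $\beta\le4\alpha$, and for Adafactor with momentum when $\beta\le2\alpha$. We show that the published H-Fac flow needs no condition on $\beta$ once the width $d=\min(m,n)$ exceeds $(1+1/\alpha)^4$. For $d\ge6$ and each fixed ratio $\beta/\alpha>4$, its stability threshold is $\alpha\asymp d^{-1/4-\alpha/\beta}$, with constants depending only on the ratio. Above the threshold a new Hamiltonian decreases, and the flow without a smoothing term finds a gradient of norm $O(1/T)$ by time $T$ on every smooth lower-bounded objective. Below it, some smooth coercive objective has a periodic orbit. For Adafactor with momentum and $m,n\ge2$, the published descent claim is false: without smoothing, periodic orbits exist for all $\alpha,\beta>0$. We replace the claim by a necessary and sufficient condition in terms of the smoothing term and a bound on the gradient along the trajectory.
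\end{abstract}

\section{INTRODUCTION}

The state of an adaptive optimizer can occupy more memory than the model it trains. Adafactor \citep{shazeer} reduces this cost by keeping only the row and column sums of the squared gradients. H-Fac \citep{nguyen} compresses the momentum as well, so its whole state has size $O(m+n)$.

\citet{nguyen} analyze both methods in continuous time. They add a kinetic energy to the objective and argue that the sum decreases: for Adafactor with momentum (Adafactor-m) when $\beta\le2\alpha$, and for H-Fac when $\beta\le4\alpha$. These conditions resemble the usual one for Adam. They do not involve the shape of the layer, they come with no convergence rate, and their necessity is left open.

We find that the two factorized flows behave differently from Adam and from each other. Our contributions, all for deterministic flows, are the following.
\begin{itemize}
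\item For Adafactor-m with $m,n\ge2$, we disprove Proposition~1 of \citet{nguyen}. We then determine exactly which parameters guarantee convergence under a given gradient bound along the trajectory (Theorem~\ref{thm:ada}).
\item For their H-Fac flow, we remove the condition $\beta\le4\alpha$ when $\min(m,n)>(1+1/\alpha)^4$, and we prove a nonconvex convergence rate without assuming bounded gradients. For $\beta\le4\alpha$ we also cover the scaling of the implemented algorithm, whose momentum terms are about $\sqrt n$ and $\sqrt m$ times larger than those analyzed before (Theorem~\ref{thm:hfac}).
\item For $\min(m,n)\ge6$ and every ratio $\beta/\alpha>4$, we construct periodic orbits showing that our dependence on the width is optimal for their H-Fac flow (Theorem~\ref{thm:lower}).
\end{itemize}

\textbf{Organization}. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} defines the flows. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} discusses their limits. Proofs are in the Supplementary Materials.

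\textbf{Notations}. Squares, roots and quotients of arrays are entrywise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\one_k$ for the all-ones vector, $e_i$ for a coordinate vector, and $E_{ij}=e_ie_j^\top$. Throughout, $\alpha,\beta>0$, $\kappa=\beta/\alpha$ and $d=\min(m,n)$.

\section{RELATED WORKS}\label{sec:related}

Hamiltonian functions were used to analyze optimizers by \citet{maddison} and \citet{chen}. For continuous-time Adam, \citet{dasilva} and \citet{barakat} obtain energy decay under $\beta\le4\alpha$.

The closest sharp result is due to \citet{huffman}. For Adam with smoothing $\epsilon>0$ and coordinatewise gradient bound $K$, they show that the exact condition is $\beta\le4\alpha(1+\epsilon/K^2)$. Our periodic orbits borrow four devices from their Proposition~2.11: antiperiodic forcing, a pair of rotating coordinates, a fast oscillation that feeds the second moment, and a weak force that feeds the momentum. The thresholds themselves are of a different kind. As $\epsilon\to0$, the admissible ratio $\beta/\alpha$ tends to $4$ for Adam. We show that it tends to $0$ for Adafactor-m and is infinite for the published H-Fac flow on wide layers.

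For factorized methods, \citet{hong} prove nonconvex rates for discrete Adafactor without momentum. \citet{rajpal} prove rates for a flow with factorized friction under strong convexity. Neither analysis covers the momentum flows studied here.

We use the available storage of \citet{willems} to define a Hamiltonian. We also use two standard steps from analyses of AdaGrad and Adam \citep{ward,defossez}: normalized squared gradients integrate to a logarithm, and Cauchy--Schwarz against the accumulator converts descent into a gradient bound.

\section{BACKGROUND}\label{sec:background}

\subsection{Factorized Flows}

Let $f:\R^{m\times n}\to\R$ have a locally Lipschitz gradient and satisfy $f_*=\inf f>-\infty$. We call $f$ \emph{regular} if, in addition, $\nabla f$ is globally Lipschitz or $f$ has bounded sublevel sets. Put $G_t=\nabla f(W_t)$. Both optimizers maintain
\begin{equation}\label{eq:second}
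\dot r=(G^2+\epsilon)\one_n-\beta r,\qquad
\dot s=(G^2+\epsilon)^\top\one_m-\beta s,\qquad
S=\one_m^\top r,\qquad V=\frac{rs^\top}{S}.
\end{equation}
The smoothing term $\epsilon\ge0$ is placed as in the algorithms of \citet{nguyen}. Their ODEs have $\epsilon=0$. Initial states are always assumed to satisfy
\[
r,s>0,\qquad \one_m^\top r=\one_n^\top s,\qquad \beta r_i\ge n\epsilon,\qquad \beta s_j\ge m\epsilon .
\]
These conditions are preserved by \eqref{eq:second}. Initial momenta are arbitrary.

The Adafactor-m flow and its proposed Hamiltonian are
\begin{equation}\label{eq:ada}
\dot W=-\frac{M}{\sqrt V},\qquad \dot M=G-\alpha M,\qquad
\cH=f(W)+\frac12\sum_{i,j}\frac{M_{ij}^2}{\sqrt{V_{ij}}}.
\end{equation}
The H-Fac flow with gains $\theta_1,\theta_2>0$ is
\begin{equation}\label{eq:hfac}
\begin{gathered}
\dot W=-\frac{G}{\sqrt V}
-\frac{\theta_1}{2}\,\frac{u-G\one_n/n}{\sqrt r}\,\one_n^\top
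-\frac{\theta_2}{2}\,\one_m\Big(\frac{v-G^\top\one_m/m}{\sqrt s}\Big)^{\!\top},\\
\dot u=G\one_n/n-\alpha u,\qquad \dot v=G^\top\one_m/m-\alpha v .
\end{gathered}
\end{equation}
The published flow has \emph{unit gains} $\theta_1=\theta_2=1$. The implemented method \citep[Algorithm~3]{nguyen} divides by row and column means instead of sums. If we omit its clipping, weight decay and bias correction, and replace differences by derivatives, we obtain the \emph{algorithmic gains}
\[
\theta_1=\beta_1\sqrt n,\qquad\theta_2=\beta_1\sqrt m,\qquad\text{with }\alpha=1,\quad\beta=\frac{1-\beta_2}{1-\beta_1}.
\]
Here $\beta_1,\beta_2\in(0,1)$ are the decay coefficients, and a constant step size has been absorbed by rescaling $W$ and $f$.

\subsection{Hamiltonians and Work}

Write either flow as $\dot W=-D$. The state equations define $D$ for any locally bounded measurable \emph{input} $t\mapsto G_t$, whether or not it comes from an objective. We call $\int\langle G,D\rangle\,\mathrm dt$ the \emph{work} of the input. Along a solution, it equals the decrease of $f$.

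Both directions of our analysis rest on this quantity. A lower bound on the work of all inputs yields a Hamiltonian. Suitable periodic inputs with work of opposite signs yield an objective with a periodic orbit.

We say that a flow \emph{admits a cycle} if there is a $C^\infty$ objective, equal to $\|W\|^2/2$ outside a compact set, with a nonconstant periodic solution on which $\nabla f$ is not identically zero. Such an objective is regular, yet $\nabla f(W_t)\not\to0$.

\section{STABILITY OF FACTORIZED HAMILTONIAN DESCENT}\label{sec:main}

We treat Adafactor-m first. We then enlarge the stability region of H-Fac and show that the enlargement has the right order.

\subsection{The exact threshold for Adafactor}

Let $a_i=\sum_jG_{ij}^2$ and $b_j=\sum_iG_{ij}^2$. Differentiating \eqref{eq:second} and \eqref{eq:ada} gives
\begin{align}
\dot\cH&=-\sum_{i,j}\frac{M_{ij}^2}{\sqrt{V_{ij}}}\Big(\alpha+\frac14\ddt\log V_{ij}\Big),\label{eq:Hdot}\\
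\ddt\log V_{ij}&=\frac{a_i+n\epsilon}{r_i}+\frac{b_j+m\epsilon}{s_j}-\frac{\|G\|^2+mn\epsilon}{S}-\beta.\label{eq:logV}
\end{align}
Thus a gradient outside row $i$ and column $j$ \emph{lowers} $V_{ij}$ and adds kinetic energy.

For example, take $m=n=2$, $\epsilon=0$, $f=\|W\|^2/2$, $W=gE_{22}$, $M=E_{11}$ and $r=s=\one_2$. Then
\[
\dot\cH=\sqrt2\,\big(g^2/8+\beta/4-\alpha\big),
\]
which is positive when $g^2\ge8\alpha$. This contradicts Proposition~1 of \citet{nguyen}. Their proof differentiates only the $i$-th row of the kinetic energy with respect to $r_i$, whereas every row depends on $r_i$ through $S$.

To state the correct result, fix $\Gamma>0$. Call a solution \emph{$\Gamma$-bounded} if $\beta S_0\le mn\epsilon+\Gamma^2$ and $\|G_t\|\le\Gamma$ for as long as it exists. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\sup_{0<p\le\Gamma^2}\Big\{1+\frac{mn\epsilon+\Gamma^2}{mn\epsilon+p}-\frac{n\epsilon}{n\epsilon+p}-\frac{m\epsilon}{m\epsilon+p}\Big\}.
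\end{equation}

\begin{theorem}\label{thm:ada}
Consider the flow \eqref{eq:ada} with $m,n\ge2$ and $\epsilon\ge0$.
\begin{enumerate}
\item[(a)] If $\beta\Lambda\le4\alpha$, every $\Gamma$-bounded solution is global and satisfies $\dot\cH\le0$. If $f$ is regular, then also $M_t\to0$ and $\nabla f(W_t)\to0$.
\item[(b)] If $\beta\Lambda>4\alpha$, the flow admits a $\Gamma$-bounded cycle.
\end{enumerate}
\end{theorem}
The two parts are proved in Appendices~\ref{app:ada} and~\ref{app:adacycle}. We add three remarks.

1) If $\epsilon=0$, then $\Lambda=\infty$. The published flow therefore admits cycles for all $\alpha,\beta$, and no other Hamiltonian can restore its convergence guarantee. If $\epsilon>0$, then
\[
\frac{\Gamma^2}{mn\epsilon}\le\Lambda\le2+\frac{\Gamma^2}{mn\epsilon}.
\]

2) The gradient bound in (a) is automatic when $\nabla f$ is $L$-Lipschitz and $\Gamma^2>2L(\cH_0-f_*)$. Indeed, $\|G_t\|^2\le2L(\cH_t-f_*)$, and $\cH$ cannot increase before $\|G_t\|$ reaches $\Gamma$.

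3) One scalar correction restores descent at no cost in memory. Replace $\alpha$ in the momentum equation by $\alpha+(\|G\|^2+mn\epsilon)/(4S)$. Then \eqref{eq:Hdot} and \eqref{eq:logV} give $\dot\cH\le-(\alpha-\beta/4)\sum M_{ij}^2/\sqrt{V_{ij}}$. The corrected flow descends for $\beta\le4\alpha$, for every $\epsilon\ge0$ and with no gradient bound.

\subsection{H-Fac beyond the condition $\beta\le4\alpha$}

H-Fac contains a direct gradient term, which dissipates energy at the rate
\[
Q=\sum_{i,j}\frac{G_{ij}^2}{\sqrt{V_{ij}}}.
\]
On a wide layer, this dissipation exceeds everything that the momentum can give back. To quantify this, put $\nu(k)=0$ if $\kappa\le4$, and otherwise
\[
\nu(k)=\min\Big\{k^{-1/2}+k^{-1/4},\ \frac{2\kappa-4}{\kappa-4}\,k^{-1/4-1/\kappa}\Big\}.
\]
Define the margin
\begin{equation}\label{eq:sigma}
\sigma=1-\frac{\theta_1}{2}\Big(\frac1{\sqrt n}+\frac{\nu(n)}{\alpha}\Big)-\frac{\theta_2}{2}\Big(\frac1{\sqrt m}+\frac{\nu(m)}{\alpha}\Big).
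\end{equation}

\begin{theorem}\label{thm:hfac}
Let $\epsilon\ge0$ and $\sigma>0$. There is a finite function $\Phi(u,v,r,s)\ge0$, independent of $f$, with $\Phi(0,0,r,s)\le\|\sqrt r\|_1+\|\sqrt s\|_1$, such that the following holds for $\cH=f+\Phi$ and every solution of \eqref{eq:hfac}.
\begin{enumerate}
\item[(a)] The solution is global, and $\cH_{t'}+\frac\sigma2\int_t^{t'}Q\le\cH_t$ whenever $t\le t'$.
\item[(b)] The value $f(W_t)$ converges. With $K=\frac2\sigma(\cH_0-f_*)+2\sqrt{S_0}$,
\[
\frac1T\int_0^T\|\nabla f(W_t)\|\,\mathrm dt\le\frac{K}{\sqrt\beta\,T}+\Big(\frac{mn\epsilon}{\beta}\Big)^{1/4}\sqrt{\frac KT}\qquad\text{for all }T>0.
\]
In particular, $\int_0^\infty\|\nabla f(W_t)\|\,\mathrm dt\le K/\sqrt\beta$ when $\epsilon=0$.
\item[(c)] If $\epsilon>0$ and $f$ is regular, then $\nabla f(W_t)\to0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:hfac}. The theorem compares with the earlier one as follows.

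1) For unit gains, $\sigma>0$ holds in the earlier range $\beta\le4\alpha$, except in the scalar case $m=n=1$. Moreover $\sigma\ge1-d^{-1/2}-(d^{-1/2}+d^{-1/4})/\alpha$, so
\begin{equation}\label{eq:allbeta}
d>(1+1/\alpha)^4\quad\Longrightarrow\quad\sigma>0\ \text{ for every }\beta>0 .
\end{equation}
For $\alpha=1$, this covers every layer with $d\ge17$.

2) For the algorithmic gains and $\beta\le4\alpha$, the margin is $\sigma=1-\beta_1>0$ for every shape.

3) For $\beta\le4\alpha$, our $\Phi$ is the kinetic energy of \citet{nguyen}, weighted by the gains. That function cannot work for $\beta>4\alpha$ and $\epsilon=0$, because it grows at the relative rate $\beta/2-2\alpha$ wherever $G=0$. In this range we construct $\Phi$ from an integral inequality, Lemma~\ref{lem:memory}.

4) When $\epsilon=0$, the vector field is undefined at $r=0$, and $r_t\to0$ whenever $G_t\to0$. LaSalle's principle, invoked by \citet{nguyen}, therefore does not apply directly. In this case we prove that the gradient is integrable, and we do not claim that it converges pointwise.

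\subsection{Optimality of the dependence on width}

\begin{theorem}\label{thm:lower}
Let $m\ge n\ge6$, $\epsilon\ge0$ and $\kappa>4$, and put $c_\kappa=25^{-(\kappa+4)/(\kappa-4)}/20000$. If
\[
\alpha\le c_\kappa\,\theta_1\,n^{-1/4-1/\kappa},
\]
then the flow \eqref{eq:hfac} admits a cycle.
\end{theorem}
The proof is in Appendix~\ref{app:hfaccycle}. The case $m<n$ follows by transposition, which exchanges $\theta_1$ and $\theta_2$.

For unit gains, $d\ge6$ and $\kappa>4$, the two theorems match:
\[
\begin{aligned}
\alpha&\ge\tfrac{4\kappa-8}{\kappa-4}\,d^{-1/4-1/\kappa}&&\Longrightarrow\quad\sigma>0\text{ and Theorem~\ref{thm:hfac} applies},\\
\alpha&\le c_\kappa\,d^{-1/4-1/\kappa}&&\Longrightarrow\quad\text{the flow admits a cycle}.
\end{aligned}
\]
Letting $\kappa\to\infty$ shows that if $\alpha<2\cdot10^{-6}d^{-1/4}$, some $\beta$ admits a cycle. Hence \eqref{eq:allbeta} is optimal up to an absolute constant in $\alpha$.

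For the algorithmic gains and any $\kappa>4$, a cycle exists as soon as $d^{1/4-1/\kappa}\ge1/(c_\kappa\beta_1)$. With that scaling, $\beta\le4\alpha$ is therefore exactly the condition for a guarantee at all widths.

\section{CONCLUSION}\label{sec:conclusion}

Factorization changes the stability of adaptive momentum flows. In Adafactor-m, the shared normalizer $S$ can add energy, and $\beta\Lambda\le4\alpha$ is the exact condition under which friction compensates. In the published H-Fac flow, the direct gradient term stabilizes wide layers, with threshold $\alpha\asymp d^{-1/4-1/\kappa}$ for each $\kappa>4$.

These are worst-case statements about deterministic flows. The cycles use specially built objectives and nonzero initial memory, and we have not shown that they attract nearby solutions. The best constants for H-Fac, the thresholds on convex objectives, and the corresponding results for the discrete stochastic algorithms are left for future work.

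\newpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{DESCENT AND CONVERGENCE ANALYSES}

\subsection{Adafactor: proof of Theorem~\ref{thm:ada}(a)}\label{app:ada}

Since $\Lambda<\infty$, we have $\epsilon>0$. The quantity $p=\beta S-mn\epsilon$ satisfies $\dot p=\beta(\|G\|^2-p)$, so it stays in $[0,\Gamma^2]$. The lower bounds on the other entries of $r$ and $s$ give $\beta r_i\le n\epsilon+p$ and $\beta s_j\le m\epsilon+p$. Thus $r,s,V$ are bounded above and away from zero. Also $M$ is bounded, because $G$ is. Hence $\dot W$ is bounded and the solution is global.

The expression in \eqref{eq:Lambda} is continuous at $p=0$. Inserting the bounds above into \eqref{eq:logV} therefore gives $\ddt\log V_{ij}\ge G_{ij}^2/r_i-\beta\Lambda$. By \eqref{eq:Hdot},
\[
\dot\cH\le-\sum_{i,j}\frac{M_{ij}^2}{\sqrt{V_{ij}}}\Big(\alpha-\frac{\beta\Lambda}{4}+\frac{G_{ij}^2}{4r_i}\Big)\le0 .
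\]

\paragraph{Convergence.} Since $\cH\ge f_*$, the last inequality shows that $G_{ij}M_{ij}\in L^2(0,\infty)$, even when $\beta\Lambda=4\alpha$. We have $\ddt M_{ij}^2=2G_{ij}M_{ij}-2\alpha M_{ij}^2$. The convolution of an $L^2$ function with a decaying exponential tends to zero, so $M\to0$.

If $f$ is regular, then $\nabla f$ is Lipschitz on the trajectory, because $f(W_t)\le\cH_0$. Thus $\dot M=G-\alpha M$ is Lipschitz in time. Barbalat's lemma states that if a function has a finite limit and a uniformly continuous derivative, then the derivative tends to zero. Hence $\dot M\to0$, and $G=\dot M+\alpha M\to0$. \qed

\subsection{H-Fac: proof of Theorem~\ref{thm:hfac}}\label{app:hfac}

Put $\gamma=G\one_n/\sqrt n$ and $y=\sqrt n\,u$. Then $\dot y=\gamma-\alpha y$, $\gamma_i^2\le a_i$, and
\begin{equation}\label{eq:power}
\langle G,D\rangle=Q+\frac{\theta_1}{2}\sum_i\frac{\gamma_i(y_i-\gamma_i)}{\sqrt{r_i}}+(\text{column term}).
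\end{equation}
The column term is obtained by replacing $(G,u,r,n,\theta_1)$ with $(G^\top,v,s,m,\theta_2)$. Every row estimate below has a column version with the same proof.

\begin{lemma}\label{lem:Q}
We have $\displaystyle Q\ge\sum_i\frac{a_i}{\sqrt{r_i}}\ge\frac{\|G\|^2}{\sqrt S}$ and $\displaystyle Q\ge\sqrt n\sum_i\frac{\gamma_i^2}{\sqrt{r_i}}$.
\end{lemma}
\begin{proof}
Write $Q=\sum_ir_i^{-1/2}\sum_jG_{ij}^2\sqrt{S/s_j}$. The first chain follows from $s_j\le S$ and $r_i\le S$. Since $\sum_js_j=S$, two applications of Cauchy--Schwarz give
\[
n\gamma_i^2=\Big(\sum_jG_{ij}\Big)^2\le\sum_jG_{ij}^2\sqrt{S/s_j}\;\sum_j\sqrt{s_j/S}\le\sqrt n\sum_jG_{ij}^2\sqrt{S/s_j}.
\]
Divide by $\sqrt{nr_i}$ and sum over $i$.
\end{proof}

The next lemma controls the momentum of a single row for arbitrary $\alpha$ and $\beta$.

\begin{lemma}\label{lem:memory}
Let $\gamma,a$ be bounded measurable scalar functions on $[0,T]$ with $a\ge\gamma^2$. Let $\rho\ge0$ be constant, and suppose that
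\[
\dot y=\gamma-\alpha y,\qquad\dot r=a-\beta(r-\rho),\qquad r_0\ge\rho,\quad r_0>0 .
\]
Put $X=\int_0^T\gamma^2/\sqrt r$ and $Y=\beta\int_0^T(r-\rho)/\sqrt r$. For every $h\ge0$,
\[
\int_0^T\frac{|\gamma y|}{\sqrt r}\le J(h)X+\frac{e^{-\alpha h}}{\alpha}\sqrt{XY}
+|y_0|\Big(\frac{\sqrt\beta}{\alpha}+r_0^{-1/4}\sqrt{\frac{X}{2\alpha}}\Big),
\]
where $J(h)=\int_0^\infty e^{-\alpha\ell+\beta\min(\ell,h)/4}\,\mathrm d\ell$.
\end{lemma}
\begin{proof}
Let $x=r-\rho\ge0$. Both $e^{\beta t}x_t$ and $e^{\beta t}r_t$ are nondecreasing. For $\tau\in[0,T]$, consider the later times at which $r$ has dropped by a fixed factor:
\[
F_\tau=\{t\in(\tau,T]:r_t<e^{-\beta h}r_\tau\}.
\]
We claim that
\begin{equation}\label{eq:drop}
\int_{F_\tau}e^{-\alpha(t-\tau)}\frac{|\gamma_t|}{\sqrt{r_t}}\,\mathrm dt\le\frac{\sqrt\beta}{\alpha}\,e^{-\alpha h}\sqrt{\frac{x_\tau}{r_\tau}} .
\end{equation}
If $x_\tau=0$, then $F_\tau$ is empty. Otherwise set $\lambda_t=\log(e^{\beta(t-\tau)}x_t/x_\tau)$ for $t\ge\tau$, so that $\lambda_\tau=0$ and $\dot\lambda=a/x\ge0$. On $F_\tau$ we have $x_t<e^{-\beta h}x_\tau$ and $x_t/r_t\le x_\tau/r_\tau$. These give, respectively,
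\[
t-\tau>h+\lambda_t/\beta,\qquad \gamma_t^2/r_t\le\dot\lambda_t\,x_\tau/r_\tau .
\]
Consequently $\int_{F_\tau}e^{-\alpha(t-\tau)}\,\mathrm dt\le e^{-\alpha h}/\alpha$, and
\[
\int_{F_\tau}e^{-\alpha(t-\tau)}\frac{\gamma_t^2}{r_t}\,\mathrm dt
\le\frac{x_\tau}{r_\tau}e^{-\alpha h}\int_\tau^Te^{-\alpha\lambda_t/\beta}\dot\lambda_t\,\mathrm dt
\le\frac{x_\tau}{r_\tau}e^{-\alpha h}\frac\beta\alpha .
\]
Cauchy--Schwarz now proves \eqref{eq:drop}.

Write $y_t=e^{-\alpha t}y_0+\int_0^te^{-\alpha(t-\tau)}\gamma_\tau\,\mathrm d\tau$. The second term contributes at most
\[
\iint_{0\le\tau<t\le T}e^{-\alpha(t-\tau)}\frac{|\gamma_\tau\gamma_t|}{\sqrt{r_t}}\,\mathrm dt\,\mathrm d\tau .
\]
By \eqref{eq:drop}, the pairs with $t\in F_\tau$ contribute at most
\[
\frac{\sqrt\beta}{\alpha}e^{-\alpha h}\int_0^T|\gamma|\sqrt{x/r}\le\frac{e^{-\alpha h}}{\alpha}\sqrt{XY}.
\]
For the remaining pairs, $r_\tau/r_t\le e^{\beta\min(t-\tau,h)}$. With $z=|\gamma|/r^{1/4}$, their integrand is at most $e^{-\alpha(t-\tau)+\beta\min(t-\tau,h)/4}z_\tau z_t$. Since $z_\tau z_t\le(z_\tau^2+z_t^2)/2$ and $\int z^2=X$, they contribute at most $J(h)X$.

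It remains to bound $|y_0|\int_0^Te^{-\alpha t}|\gamma_t|/\sqrt{r_t}\,\mathrm dt$. On $\{r_t<r_0\}$, apply \eqref{eq:drop} with $\tau=h=0$. Elsewhere, use $|\gamma_t|/\sqrt{r_t}\le r_0^{-1/4}z_t$ and Cauchy--Schwarz.
\end{proof}

\paragraph{The Hamiltonian for $\kappa\le4$.} Take
\[
\Phi=\frac{\theta_1n}{4}\sum_i\frac{u_i^2}{\sqrt{r_i}}+\frac{\theta_2m}{4}\sum_j\frac{v_j^2}{\sqrt{s_j}} .
\]
Since $\dot r_i/r_i\ge-\beta\ge-4\alpha$,
\[
\ddt\frac{y_i^2}{2\sqrt{r_i}}=\frac{\gamma_iy_i}{\sqrt{r_i}}-\frac{y_i^2}{\sqrt{r_i}}\Big(\alpha+\frac{\dot r_i}{4r_i}\Big)\le\frac{\gamma_iy_i}{\sqrt{r_i}} .
\]
Together with \eqref{eq:power} and Lemma~\ref{lem:Q}, this gives $\dot\cH\le-\sigma Q$.

\paragraph{The Hamiltonian for $\kappa>4$.} Fix an initial optimizer state $Z_0=(u_0,v_0,r_0,s_0)$ and any input on $[0,T]$. Put $\cQ=\int_0^TQ$. Apply Lemma~\ref{lem:memory} to each row with $\rho=n\epsilon/\beta$. Lemma~\ref{lem:Q} and the identity $\beta(r_i-\rho)/\sqrt{r_i}=a_i/\sqrt{r_i}-2\ddt\sqrt{r_i}$ give
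\begin{equation}\label{eq:XY}
\sum_iX_i\le n^{-1/2}\cQ,\qquad\sum_iY_i\le\cQ+2\|\sqrt{r_0}\|_1 .
\end{equation}
By Cauchy--Schwarz, $\sum_i\sqrt{X_iY_i}\le n^{-1/4}(\cQ+\|\sqrt{r_0}\|_1)$.

We use two values of $h$. For $h=0$, we have $J(h)=1/\alpha$. For $h=(\log n)/\beta$, we have $e^{-\alpha h}=n^{-1/\kappa}$ and
\[
J(h)=\frac{n^{1/4-1/\kappa}-1}{\beta/4-\alpha}+\frac{n^{1/4-1/\kappa}}{\alpha}\le\frac{\kappa}{\kappa-4}\,\frac{n^{1/4-1/\kappa}}{\alpha}.
\]
The better of the two choices yields
\[
\sum_i\int_0^T\frac{|\gamma_iy_i|}{\sqrt{r_i}}\le\frac{\nu(n)}{\alpha}\big(\cQ+\|\sqrt{r_0}\|_1\big)+C\|u_0\|\big(1+\sqrt{\cQ}\big),
\]
where $C$ does not depend on $T$ or on the input. Since $\sigma>0$, both $\theta_1\nu(n)/(2\alpha)$ and $\theta_2\nu(m)/(2\alpha)$ are below $1$. Integrating \eqref{eq:power} and using \eqref{eq:XY}, we obtain
\begin{equation}\label{eq:work}
\int_0^T\langle G,D\rangle\ge\sigma\cQ-\|\sqrt{r_0}\|_1-\|\sqrt{s_0}\|_1-C'(\|u_0\|+\|v_0\|)\big(1+\sqrt{\cQ}\big),
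\end{equation}
with $C'$ again independent of $T$ and the input.

Define $\Phi$ as the available storage
\[
\Phi(Z_0)=\sup_{T\ge0,\ G}\int_0^T\Big(\frac\sigma2Q-\langle G,D\rangle\Big)\mathrm dt,
\]
where $G$ ranges over all inputs and the optimizer starts at $Z_0$. Taking $T=0$ shows that $\Phi\ge0$. By \eqref{eq:work}, $\Phi$ is finite and satisfies the stated bound at $u_0=v_0=0$. Concatenating the gradient of a solution on $[t,t']$ with an arbitrary input gives
\[
\Phi(Z_t)\ge\frac\sigma2\int_t^{t'}Q+f(W_{t'})-f(W_t)+\Phi(Z_{t'}).
\]
This is the inequality in (a).

\paragraph{Global existence.} For every $\kappa$ we now have $\int Q\le\frac2\sigma(\cH_0-f_*)$ on the maximal interval of existence. Also
\begin{equation}\label{eq:S}
2\ddt\sqrt S=\frac{\|G\|^2}{\sqrt S}+\frac{mn\epsilon}{\sqrt S}-\beta\sqrt S\le Q,
\end{equation}
because $\beta S\ge mn\epsilon$. Hence $2\sqrt{S_t}\le K$, and Lemma~\ref{lem:Q} gives $\int\|G\|^2\le K^2/2$. It follows that $u$ and $v$ are bounded and square integrable. On a bounded time interval, $r$ and $s$ stay away from zero, so $V$ does too and $\dot W$ is integrable. The state thus remains in a compact subset of $\{r,s>0\}$ on such an interval. The solution is therefore global, which completes (a).

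\paragraph{Convergence.} The bounds \eqref{eq:XY} hold for every $\kappa$. Together with \eqref{eq:power} and Lemma~\ref{lem:memory} for $h=0$, they show that $\ddt f(W_t)=-\langle G,D\rangle$ is absolutely integrable. So $f(W_t)$ converges.

Integrating the identity in \eqref{eq:S} gives $\beta\int_0^T\sqrt S\le K+T\sqrt{mn\epsilon\beta}$. Therefore
\[
\Big(\int_0^T\|G\|\Big)^2\le\int_0^T\frac{\|G\|^2}{\sqrt S}\int_0^T\sqrt S\le\frac{K^2}{\beta}+KT\sqrt{\frac{mn\epsilon}{\beta}},
\]
which proves (b).

If $\epsilon>0$, then $r,s,V$ stay away from zero for all time, so $\dot W\in L^2(0,\infty)$. If $f$ is also regular, then $\nabla f$ is Lipschitz on the trajectory, so $\dot G\in L^2(0,\infty)$. Thus $\|G\|^2$ and its derivative are both integrable, and $G\to0$. This proves (c). \qed

\section{CONSTRUCTION OF PERIODIC ORBITS}

\subsection{From negative work to a cycle}

An input is \emph{antiperiodic} if $G_{t+T}=-G_t$. It is \emph{nondegenerate} if none of its rows or columns vanishes almost everywhere.

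For such an input, the linear state equations have a unique $2T$-periodic solution, which we call the \emph{response}. Its momenta are antiperiodic. Its accumulators $r,s$ are $T$-periodic and satisfy the conditions of Section~\ref{sec:background}. Hence $D$ is antiperiodic and $\langle G,D\rangle$ is $T$-periodic. Put
\[
\cW(G)=\int_0^T\langle G,D\rangle\,\mathrm dt .
\]
The response consists of exponential averages of $G$ and $G^2+\epsilon$. It therefore depends continuously, in the uniform norm, on $G\in L^2(0,T)$, and $\cW$ is continuous on nondegenerate inputs.

We \emph{reserve} the entries $(1,2)$ and $(2,1)$ for Adafactor-m, and the block $\{3,4\}\times\{3,4,5\}$ for H-Fac.

\begin{lemma}\label{lem:cycle}
Let $G^0,G^1$ be bounded antiperiodic inputs, with the same $T$, that vanish on the reserved entries. Suppose that all their convex combinations are nondegenerate and that $\cW(G^0)>0>\cW(G^1)$. Then the flow admits a cycle. If $\sup_t\|G^k_t\|<\Gamma$ for $k=0,1$, the cycle can be taken $\Gamma$-bounded.
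\end{lemma}
\begin{proof}
Convolution with a narrow smooth probability kernel preserves all the hypotheses, by continuity in $L^2$ and compactness of the segment. So assume that both inputs are smooth. For $\lambda\in[0,1]$, let $G^\lambda=(1-\lambda)G^0+\lambda G^1$, with response $V^\lambda$.

\emph{Adding a rotation.} Let $\omega=\pi/T$, $c_1=\cos\omega t$ and $c_2=\sin\omega t$. For small $\eta>0$, we perturb two reserved entries $\iota_1,\iota_2$ of $G^\lambda$ and define a linear map $\Pi$ to $\R^2$.
\begin{itemize}
\item For Adafactor-m, take $\iota_1=(1,2)$ and $\iota_2=(2,1)$, and put $\eta(\ddt+\alpha)\big(c_k\sqrt{V^\lambda_{\iota_k}}\big)$ in entry $\iota_k$. The response has $M_{\iota_k}=\eta c_k\sqrt{V^\lambda_{\iota_k}}$. Set $\Pi D=(D_{12},D_{21})$.
\item For H-Fac, take $\iota_1=(3,3)$ and $\iota_2=(3,5)$, and put $\eta c_k\sqrt{V^\lambda_{\iota_k}}$ in entry $\iota_k$. Set
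\[
\Pi D=(D_{33}-D_{34}-D_{43}+D_{44},\ D_{35}-D_{34}-D_{45}+D_{44}).
\]
This map annihilates both momentum terms of \eqref{eq:hfac}.
\end{itemize}
The perturbed inputs are smooth and antiperiodic. Since the reserved entries were zero, $V=V^\lambda+O(\eta^2)$ uniformly in $(\lambda,t)$. In both cases,
\[
\Pi D=\eta(c_1,c_2)+O(\eta^3).
\]
Fix $\eta$ so small that this error has norm at most $\eta/2$, the signs of the work at $\lambda=0,1$ persist, and any strict bound $\Gamma$ persists. By the intermediate value theorem, the perturbed input $G$ has zero work for some $\lambda$.

\emph{The closed curve.} Define $W_t=-\int_0^tD$. This curve is $2T$-periodic because $D$ is antiperiodic, and $\dot W\ne0$. For $0<t'-t\le T$,
\[
\|\Pi(W_{t'}-W_t)\|\ge\frac{2\eta}{\omega}\sin\frac{\omega(t'-t)}2-\frac\eta2(t'-t)\ge\eta\Big(\frac2\pi-\frac12\Big)(t'-t)>0 .
\]
So $W$ is a smooth embedding of the circle $\R/2T\mathbb Z$.

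\emph{The objective.} The function $F(t)=\int_0^t\langle G,\dot W\rangle$ is periodic because the work is zero. On a tubular neighborhood of the curve, let $\tau(X)$ be the parameter of the point nearest to $X$. This is a smooth function. Set
\[
f_0(X)=F(\tau)+\langle G_\tau,X-W_\tau\rangle,\qquad\tau=\tau(X).
\]
Since $F'=\langle G,\dot W\rangle$, we get $\nabla f_0(X)=G_\tau+\langle\dot G_\tau,X-W_\tau\rangle\nabla\tau$. In particular $\nabla f_0(W_t)=G_t$.

Join $f_0$ to $\|X\|^2/2$ using a smooth cutoff that equals $1$ near the curve and has compact support in the neighborhood. For the resulting objective, $W$ and the response form a periodic solution. Its gradient is not identically zero. Finally, $\|G\|\le\Gamma$ implies $\beta S\le mn\epsilon+\Gamma^2$ for the response.
\end{proof}

\subsection{Adafactor: proof of Theorem~\ref{thm:ada}(b)}\label{app:adacycle}

By continuity, we can choose $p,q\in(0,\Gamma^2)$ such that
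\[
\Lambda':=1+\frac{mn\epsilon+q}{mn\epsilon+p}-\frac{n\epsilon}{n\epsilon+p}-\frac{m\epsilon}{m\epsilon+p}>\frac{4\alpha}{\beta}.
\]
Let $B$ have norm $1$, equal positive entries for $i,j\ge2$, and zeros elsewhere. Let $U$ be $T$-periodic, equal to $\sqrt q\,B$ on $[0,1)$ and to $\sqrt p\,E_{11}$ on $[1,T)$. Let $r,s,S,V$ be the periodic solution of \eqref{eq:second} driven by $U^2$, and put
\[
w=\alpha+\frac14\ddt\log V_{11}.
\]
As $T\to\infty$, the values of $\beta r_1,\beta s_1,\beta S$ at time $0$ tend to $n\epsilon+p$, $m\epsilon+p$, $mn\epsilon+p$. By \eqref{eq:logV}, $w(0+)\to\alpha-\beta\Lambda'/4<0$.

Fix $T$ so large that $w<0$ on an open interval $I_1\subset(0,1)$. The function $w$ is piecewise continuous with mean $\alpha$, so $w>0$ on an open interval $I_0\subset(0,T)$. For $k=0,1$, choose a nonzero smooth function $\phi_k$ with compact support in $I_k$, and extend it antiperiodically. Put $\psi_k=\dot\phi_k+\alpha\phi_k$ and
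\[
G^k=\chi_\ell U+\delta\psi_kE_{11},\qquad\chi_\ell(t)=\operatorname{sign}\sin(\ell\pi t/T),\quad\ell\text{ odd}.
\]
These inputs are antiperiodic and vanish on the reserved entries. For small $\delta>0$, uniformly in $\ell$, they satisfy $\sup_t\|G^k_t\|<\Gamma$ and their convex combinations are nondegenerate.

As $\ell\to\infty$, we have the weak limits $G^k\rightharpoonup\delta\psi_kE_{11}$ and $(G^k)^2\rightharpoonup U^2+\delta^2\psi_k^2E_{11}$. The responses converge pointwise and are uniformly Lipschitz, so they converge uniformly. The limiting momentum is $\delta\phi_kE_{11}$, and the limiting second moment is $V+O(\delta^2)$. Integration by parts gives
\[
\lim_{\ell\to\infty}\cW(G^k)=\delta^2\int_0^T\frac{\psi_k\phi_k}{\sqrt{V_{11}}}+O(\delta^4)=\delta^2\int_0^T\frac{w\,\phi_k^2}{\sqrt{V_{11}}}+O(\delta^4).
\]
Choose $\delta$ small and then $\ell$ large. Then $\cW(G^0)>0>\cW(G^1)$, and Lemma~\ref{lem:cycle} applies. \qed

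\subsection{H-Fac: proof of Theorem~\ref{thm:lower}}\label{app:hfaccycle}

The input will raise the accumulators through a few rows and columns, load the momentum, wait for the accumulators to decay, and then oppose the momentum. Assume first that $\epsilon=0$.

\paragraph{Two matrix patterns.} Choose $\xi\in\R^n$ and $\zeta\in\R^m$, each with sum zero, such that $\zeta_1=\dots=\zeta_4=0$ and all other entries have modulus in $[1,2]$. Such vectors can be assembled from the blocks $(1,-1)$ and $(2,-1,-1)$. Note that $m/3\le\|\zeta\|_1\le2m$. Put
\[
P=\sqrt{m/n}\,(e_1-e_2)\xi^\top+(e_3-e_4+\zeta)(e_1-e_2)^\top,\qquad B=\zeta\one_n^\top/\sqrt n .
\]
Both matrices vanish on the reserved block and have zero column sums. The matrix $P$ also has zero row sums, and it has no zero row or column.

We use antiperiodic inputs $G=g_0P+gB$ with $g_0g=0$. The column term in \eqref{eq:power} then vanishes, and $\gamma=g\zeta$.

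Use $\alpha t$ as the new time, multiply $r,s$ by $\beta$, and multiply the momentum by $\alpha$. From now on, $Q$ and $T$ refer to these units. Let $p,q,y$ be the periodic scalar solutions of
\[
\dot p=\kappa(g_0^2-p),\qquad\dot q=\kappa(g^2-q),\qquad\dot y=g-y,
\]
and put $R=2p+q$. Then $r$ and $s$ are the row and column sums of $pP^2+qB^2$. In particular $r_i=\zeta_i^2R$ for $i\ge5$. Also $\sqrt n\,u=y\zeta$. Dropping the nonpositive terms $-\gamma_i^2$ in \eqref{eq:power} bounds the original work by
\begin{equation}\label{eq:Wbound}
\frac{\alpha}{\sqrt\beta}\,\cW(G)\le\int_0^TQ+\frac{\theta_1\|\zeta\|_1}{2\alpha}\,I,\qquad I=\int_0^T\frac{gy}{\sqrt R}.
\end{equation}

We next estimate $Q$. We have $\|P\|^2\le16m$ and $\|B\|^2\le4m$. Each column of $P^2$ has sum at least $2m/n$, and the columns of $B^2$ have equal sums. For $i\ge5$, the $i$-th row sums of $P^2$ and $B^2$ are at least $2$ and $1$. The first two column sums of $P^2$ are at least $m$. Therefore
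\[
S/s_j\le8n\ \text{ for all }j,\qquad S/r_i\le8m\ \text{ for }i\ge5,\qquad s_1,s_2\ge mp .
\]
For $i\le4$, the row sum $d_i$ of $P^2$ is at most $4m$, and $r_i=pd_i$. Such a row contributes at most $\sqrt{8nd_i/p}\le m\sqrt{32/p}$ to $\sum P_{ij}^2/\sqrt{V_{ij}}$. The other nonzero entries of $P^2$ lie in the first two columns, sum to at most $8m$, and have $V_{ij}\ge p/8$. Finally, $\sum B_{ij}^2/\sqrt{V_{ij}}\le\|\zeta\|_1\sqrt{8n/R}$. Altogether,
\begin{equation}\label{eq:Qbound}
Q\le46m\,\frac{g_0^2}{\sqrt p}+6m\sqrt n\,\frac{g^2}{\sqrt R}.
\end{equation}

\paragraph{Four phases.} Put
\[
N=25^{4\kappa/(\kappa-4)}\,n,\qquad\delta=N^{-1/4-1/\kappa},\qquad\mu=\frac1{\kappa\sqrt N}.
\]
Since $N^{1/4-1/\kappa}\ge25$, we have $\mu\le\delta/(25\kappa)$. Starting at time $0$, run the following phases in order.
\begin{center}
\begin{tabular}{c|cccc}
phase&1&2&3&4\\\hline
length&$1/\kappa$&$1/\kappa$&$\kappa^{-1}\log(\kappa^2N)$&$1$\\
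$g_0$&$1$&$0$&$0$&$0$\\
$g$&$0$&$N^{-1/4}$&$0$&$-\mu$
\end{tabular}
\end{center}
Then set $g_0=g=0$ until a large time $T$, and extend antiperiodically.

Let $\tau$ denote the time since the start of the current phase. For any nonnegative initial values of $p$ and $q$, we have:
\begin{itemize}
\item $p\ge1-e^{-\kappa\tau}$ in phase~1;
\item $R\ge2(1-e^{-1})e^{-1}>4/9$ in phase~2;
\item $R\ge\mu^2(1-e^{-\tau})$ in phase~4.
\end{itemize}
Since $\int_0^1(1-e^{-\tau})^{-1/2}\,\mathrm d\tau<3$ and $\sqrt n\,\mu\le1/\kappa$, the bound \eqref{eq:Qbound} gives
\begin{equation}\label{eq:cost}
\int_0^TQ\le\frac{138m}{\kappa}+6m\sqrt n\Big(\frac32\mu+3\mu\Big)\le\frac{165m}{\kappa}.
\end{equation}

\paragraph{The momentum term.} As $T\to\infty$, the periodic initial values of $R$ and $y$ tend to zero. By dominated convergence, using the lower bounds above, $I$ tends to its value $I_0$ for zero initial data. We estimate $I_0$, noting that $R\le2$ throughout.

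In phase~2, $0\le y\le N^{-1/4}/\kappa$. This phase contributes at most $3\mu/(2\kappa)\le0.015\,\delta/\kappa$. It ends with
\[
y=N^{-1/4}(1-e^{-1/\kappa})\ge\frac{7}{8\kappa}N^{-1/4}.
\]
Phase~3 multiplies $R$ by $\mu^2$. It multiplies $y$ by $\kappa^{-2/\kappa}N^{-1/\kappa}$, which is at least $N^{-1/\kappa}/2$ because $\kappa>4$. Hence, throughout phase~4,
\[
R\le2\mu^2,\qquad y\ge\frac{7\delta}{16e\kappa}-\mu\ge0.12\,\frac\delta\kappa .
\]
This phase contributes at most $-0.12\,\delta/(\sqrt2\kappa)\le-0.084\,\delta/\kappa$. Thus $I_0\le-0.069\,\delta/\kappa$, and we can fix $T$ so large that $I\le-\delta/(20\kappa)$.

\paragraph{Conclusion.} Combining this with \eqref{eq:Wbound} and \eqref{eq:cost} gives
\[
\frac\alpha{\sqrt\beta}\,\cW(G)\le\frac m\kappa\Big(165-\frac{\theta_1\delta}{120\,\alpha}\Big)<0,
\]
because the hypothesis of the theorem is exactly $\alpha\le\theta_1\delta/20000$.

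Take $G^1=G$ and $G^0=g_0P$. For $G^0$ both momentum terms vanish, so its work is a positive multiple of $\int Q>0$. Every convex combination $g_0P+\lambda gB$ is nondegenerate. Lemma~\ref{lem:cycle} now gives a cycle for $\epsilon=0$.

For $\epsilon>0$, write $\cW_\epsilon$ for the work. Homogeneity gives $\cW_\epsilon(AG)=A\,\cW_{\epsilon/A^2}(G)$ for every scalar $A>0$. On a nondegenerate input, $\cW_\epsilon$ is continuous at $\epsilon=0$. Hence $AG^0$ and $AG^1$ satisfy the hypotheses of Lemma~\ref{lem:cycle} for large $A$. \qed

\end{document}
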